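# Relative Uniform Convergence at the Optimal Sample Size for Every VC Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler's uniform convergence theorem bounds the probability that the empirical and true means of some $[0,M]$-valued function in a class differ by more than $\alpha$ in the relative metric $d_\nu$. For classes of pseudo dimension $d$, we replace its covering number, up to a factor $C^d$, by the number of patterns with at most $d$ ones that the class induces on $dM/\nu$ points. We also raise its exponent to nearly the one valid for a single function. The bound of Li, Long and Srinivasan is the worst case of ours. We prove a matching lower bound for every nontrivial class of sets. This determines the sample size of each such class within absolute constants, and within a factor $1+o(1)$ when it is large compared with $d/(\alpha^2\nu)$. The same count determines the sample size for random $\epsilon$-nets and for learning by an arbitrary consistent algorithm.

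## 1 Introduction

A learner that minimizes empirical loss needs accurate estimates for all of its hypotheses at once. Let $\mathbf F$ be a class of functions from $S$ into $[0,M]$. Let $\hat{\mathbf E}(f)$ be the mean of $f$ over $m$ independent draws from $P$, and put

$$d_\nu(y,z)=\frac{|y-z|}{\nu+y+z},\qquad p(\alpha,\nu,m)=\Pr\big(\exists f\in\mathbf F: d_\nu(\hat{\mathbf E}(f),\mathbf E(f))>\alpha\big).$$

The main theorem of Haussler [9] gives

$$p\le 4\,\mathbf E\,\mathcal N(\alpha\nu/8,\mathbf F_{|\bar\xi},d_{L^1})\,e^{-\alpha^2\nu m/8M}\quad\text{and}\quad p\le4\,\mathbf E|\mathbf F_{|\bar\xi}|\,e^{-\alpha^2\nu m/2M}.\tag{1}$$

Here $\mathbf F_{|\bar\xi}$ is the restriction of $\mathbf F$ to $2m$ random points and $\mathcal N$ is a covering number. For pseudo dimension $d$, Li, Long and Srinivasan [14] improved the resulting sample size for $p\le\delta$ to

$$O\Big(\frac M{\alpha^2\nu}\Big(d\ln\frac M\nu+\ln\frac1\delta\Big)\Big).\tag{2}$$

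They showed that some class of dimension $d$ needs this many points. We ask how many points a given class needs.

### 1.1 Summary of the results

Let $D(\nu)$ be the logarithm of the largest number of patterns with at most $d$ ones that $\mathbf F$ induces on $\lceil dM/\nu\rceil$ points. Theorem 1 is a distribution specific inequality of the same form as (1). It replaces $d\ln(M/\nu)$ in (2) by $D(\nu)+O(d)$. Theorem 2 shows that this is optimal for each class of sets. For $\alpha\le1/2$ and small $\nu,\delta$, the necessary and sufficient sample size is

$$\Theta\Big(\frac{d+D(\nu)+\ln(1/\delta)}{\alpha^2\nu}\Big),$$

with absolute constants. When $D(\nu)+\ln(1/\delta)$ is large compared with $d$, we also obtain the leading constant.

### 1.2 Related work

Komlós, Pach and Woeginger [12] proved the worst case bound $(1+o(1))(d/\epsilon)\ln(1/\epsilon)$ for $\epsilon$-nets. Giné and Koltchinskii [7] replaced the argument of the logarithm in such bounds by Alexander's capacity. For consistent learners, Hanneke [8] gave upper and lower bounds in terms of $d$ and the star number, but these do not match in general.

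The closest earlier work is that of Zhivotovskiy and Hanneke [20]. They bound the risk of empirical risk minimization by a fixed point of local packing numbers, and prove minimax lower bounds for noisy labels under a regularity condition on the class. Counts of small traces are also used in geometry to bound packings and to construct small nets and approximations [4, 5, 16].

Recent papers treat halfspaces [13], relative deviations for VC-subgraph classes [18], and additive deviations at the optimal fat-shattering scale [1]. To our knowledge, matching bounds for every class were not known, either for $d_\nu$ or for random $\epsilon$-nets.

### 1.3 Overview of the methods

The upper bound combines Pajor's lemma [17] with the sampling argument of Clarkson and Shor [4]. A similar use of the latter appears in [3, Lemma 5.2]. The combination shows that one count, at one sample size, controls the small sets of the class at all finer scales. We then chain, as in [14].

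For the lower bound we extract a regular tree from the sparse patterns and weight each level by the logarithm of its branching. We apply the planting argument behind the spread lemma [2], in the form given in [15], and give the planted set probability zero.

### 1.4 Notational conventions

Classes are countable and consist of measurable functions. Sets are identified with their indicators, and then $M=1$. Throughout,

$$h(\theta)=\theta\ln\theta-\theta+1.$$

For $0\le\theta\le1$ we have $(1-\theta)^2/2\le h(\theta)\le(1-\theta)^2$.

## 2 Uniform convergence from sparse traces

**Definition 1** For $\bar x\in S^n$ and $\bar t\in[0,M)^n$, the *trace* of $f$ is $\{i:f(x_i)>t_i\}$. The *pseudo dimension* $d$ of $\mathbf F$ is the largest $n$ for which all $2^n$ traces occur for some $\bar x,\bar t$. We assume $1\le d<\infty$. A trace is *sparse* if it has at most $d$ elements. Let $T(\bar x,\bar t)$ be the number of distinct sparse traces. For $0<\nu\le M$, take $n=\lceil dM/\nu\rceil$ and put

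$$T_P(\nu)=\mathbf E\,T(\bar\xi,\bar t),\qquad D(\nu)=\ln\max\{1,\max_{\bar x,\bar t}T(\bar x,\bar t)\}.$$

In the expectation, the $\xi_i$ have law $P$, the $t_i$ are uniform, and all are independent.

For a class of sets the thresholds play no role, and $d$ is the Vapnik–Chervonenkis (VC) dimension.

**Definition 2** For $0<\alpha<1$, let $u$ be the positive solution of $\frac{1-e^{-u}}u=\frac{1-\alpha}{1+\alpha}$, and put $J(\alpha)=\frac{\alpha u}{1+\alpha}$.

Lemma 4 in the Appendix identifies $J$ as the Poisson large deviation exponent for a single set. We have $J(\alpha)\ge3\alpha^2$, and $J(\alpha)\sim4\alpha^2$ as $\alpha\to0$.

**Theorem 1** *For every $0<\eta<1$ there is $C=C(\eta)$ such that, for every class $\mathbf F$ of pseudo dimension $d$, every $P$, and all $0<\alpha\le1-\eta$, $0<\nu\le M$ and $m\ge1$,*

$$p(\alpha,\nu,m)\le C^d\,\big(1+T_P(\nu)\big)\,e^{-(1-\eta)J(\alpha)\nu m/M}.$$

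The proof is in Section 6.3. Taking $\eta=1/4$ and using monotonicity in $\alpha$ gives

$$p(\alpha,\nu,m)\le C^d(1+T_P(\nu))e^{-\alpha^2\nu m/M}\qquad\text{for all }0<\alpha<1.$$

In contrast with (1), the factor in front depends on neither $\alpha$ nor $m$, and it counts only sparse traces. Bounding $T$ by the number of all subsets of size at most $d$ gives $T_P(\nu)\le(2eM/\nu)^d$, which recovers (2).

## 3 Matching lower bounds for every class of sets

**Definition 3** For a class of sets $\mathbf F$, let $m_{\mathbf F}(\alpha,\nu,\delta)$ be the least $m_0$ such that $p(\alpha,\nu,m)\le\delta$ for all $P$ and all $m\ge m_0$. Define $m^{\rm net}_{\mathbf F}(\nu,\delta)$ in the same way for the event that some $A\in\mathbf F$ with $P(A)>\nu$ contains no sample point.

**Theorem 2** *For every $0<\eta<1$ there are $C,\nu_0>0$ such that the following holds. Let $\mathbf F$ be a class of sets of VC dimension $d$ containing a set other than $\emptyset$ and $S$. Let $0<\nu\le\nu_0$, $0<\delta\le1/4$ and $0<\alpha\le1/2$. Let $(m^*,\kappa)$ be either*

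$$\big(m_{\mathbf F}(\alpha,\nu,\delta),\ \nu J(\alpha)\big)\qquad\text{or}\qquad\big(m^{\rm net}_{\mathbf F}(\nu,\delta),\ \nu\big).$$

*Then*

$$(1-\eta)\Big(D(\nu)+\ln\frac1\delta\Big)-Cd\ \le\ \kappa m^*\ \le\ (1+\eta)\Big(D(\nu)+\ln\frac1\delta\Big)+Cd.\tag{3}$$

*Moreover, when $\nu$ and $\delta$ are below an absolute constant, $\kappa m^*=\Theta(d+D(\nu)+\ln(1/\delta))$ with absolute constants.*

We need three lemmas. The counting identity in the first is familiar from the theory of lexicographic standard monomials [6].

**Lemma 1** *Let $\mathcal B\subseteq V_1\times\dots\times V_j$ be finite and nonempty, and let $0<\eta<1$. There are positive integers $\ell_1,\dots,\ell_j$ and a random element $a$ of $\mathcal B$ such that*

$$\Pr(a_i=v_i\text{ for all }i\in R)\le\prod_{i\in R}\ell_i^{-1}\tag{4}$$

*for all $R$ and $v$, and*

$$\Lambda:=\sum_i\ln\ell_i\ge(1-\eta)\ln|\mathcal B|-j\ln(1/\eta).$$

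Proof. Call a vector $(\ell_1,\dots,\ell_j)$ of positive integers *feasible* for $\mathcal B$ if $(\ell_2,\dots,\ell_j)$ is feasible for at least $\ell_1$ of the sections $\mathcal B_v$, $v\in V_1$. When $j=0$, the empty vector is feasible if $\mathcal B$ is nonempty.

The number of feasible vectors equals the number of pairs $(v,\ell')$ with $\ell'$ feasible for $\mathcal B_v$. By induction, this number is $\sum_v|\mathcal B_v|=|\mathcal B|$. Choose a feasible vector maximizing $\Lambda$. Then

$$|\mathcal B|e^{-\Lambda/(1-\eta)}\le\Big(\sum_{\ell\ge1}\ell^{-1/(1-\eta)}\Big)^j\le\eta^{-j},$$

which gives the bound on $\Lambda$.

Pick $a_1$ uniformly from $\ell_1$ values witnessing feasibility, and continue in its section. Given the earlier coordinates, $a_i$ takes any value with probability at most $1/\ell_i$. This gives (4). □

From now on the $V_i$ are finite and disjoint, and tuples are regarded as sets.

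**Lemma 2** *In the setting of Lemma 1, let $0<c<1$ and suppose $\eta^2\Lambda\ge j\ln(2/c)+\ln64$. Let $W$ contain each element of $V_i$ independently with probability $p_i=c\ell_i^{-(1-\eta)}$. There is a fixed $a^0\in\mathcal B$ such that, with probability at least $3/4$, some $b\in\mathcal B$ satisfies*

$$b\subseteq a^0\cup W,\qquad\sum_{i:\,b_i=a^0_i}\ln\ell_i\le\eta\Lambda.\tag{5}$$

Proof. First draw $a^0$ and $b$ independently from the law in Lemma 1. For a set $U$, put $L(U)=\Pr(b\subseteq U)/\prod_ip_i$. This is the density of the law of $a^0\cup W$ with respect to the law of $W$. Hence $\Pr(L(a^0\cup W)\le1/8)\le1/8$.

Let $L'$ be the contribution to $L(a^0\cup W)$ of those $b$ that violate the second condition in (5). Average over $W$, and then sum over the set $R$ on which $a^0$ and $b$ agree. By (4),

$$\mathbf EL'\le\sum_{R:\ \sum_R\ln\ell_i>\eta\Lambda}\ \prod_{i\in R}(\ell_ip_i)^{-1}\le(2/c)^je^{-\eta^2\Lambda}\le\frac1{64}.$$

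So $\Pr(L'\ge1/8)\le1/8$. With probability at least $3/4$ we therefore have $L(a^0\cup W)>L'$, and then some $b$ satisfies (5). Fix a value of $a^0$ for which the conditional probability is at least $3/4$. □

**Lemma 3** *For $0<\eta\le1/4$ there are $C,\nu_0>0$ with the following property. Let $\mathbf F$ be as in Theorem 2. Suppose $\nu\le\nu_0$, $0<\mu\le16\nu$, $0\le\theta<1$ and $I:=m\mu h(\theta)\ge1$. Put*

$$q=\sup_P\Pr\big(\exists A\in\mathbf F:\ P(A)\ge(1-\eta)\mu,\ \hat{\mathbf E}(A)\le\theta P(A)\big).$$

*Then*

1. $q\ge\frac12\min\{1,\ e^{(1-2\eta)D(\nu)-Cd-(1+5\eta)I}\}$, *and*
2. *if $I\le d/C$, then $q\ge1/C$.*

Proof. We use finitely supported distributions. Put $g=\eta(1-\theta)$ and draw $N$ points, where $N$ is Poisson with mean $(1+g)m$. Call $x$ *good* if it is drawn at most $\theta mP(\{x\})$ times. Distinct points are good independently, and points of mass zero are good. We have

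$$(1+g)h\Big(\frac\theta{1+g}\Big)=h(\theta)+g-\theta\ln(1+g)\le h(\theta)+g(1-\theta)+\frac{g^2}2\le(1+3\eta)h(\theta).$$

Thus Lemma 5 in the Appendix gives $c=c(\eta)\in(0,1)$ such that

$$\Pr(x\text{ is good})\ge c\,e^{-(1+5\eta)mh(\theta)P(\{x\})}.\tag{6}$$

Let $q'$ be the probability that some $A\in\mathbf F$ with $P(A)\ge(1-\eta)\mu$ has only good points. When $N\ge m$, keeping only the first $m$ draws can only lower the counts. Therefore

$$q\ge q'-\Pr(N<m),\qquad\Pr(N<m)\le e^{-g^2m/4}\le e^{-\eta^2I/(64\nu)}.$$

Each construction below has $q'\ge c'(\eta)e^{-3I}$. Since $I\ge1$, a small enough $\nu_0$ ensures that $q\ge2q'/3$.

Write $D=D(\nu)$, and let $C_1=C_1(\eta)$ be large. Suppose first that $D\le C_1d$. Choose $A\ne\emptyset,S$ in $\mathbf F$. Put mass $\mu$ on a point of $A$ and the rest on a point outside $A$. By (6), $q'\ge ce^{-(1+5\eta)I}$. This proves part 1 when $C\ge C_1+\ln(1/c)$.

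Now suppose $D>C_1d$. Take a sequence of $n=\lceil d/\nu\rceil$ points with $e^D$ sparse traces. Some position belongs to at most a fraction $d/n\le1/2$ of these traces. Call its point $z$, and discard the traces containing it. Regard the remaining traces as subsets of the set $X$ of distinct points other than $z$. At least $e^D/(2d+2)$ of them have a common size $j$, with $1\le j\le d$.

Pad $X$ with dummy elements to size $n$. Choose at random disjoint subsets $V_1,\dots,V_j$, each of size $K=\lfloor1/(16\nu)\rfloor$. A given $j$-set has one point in each $V_i$ with probability at least

$$\frac{j!K^j}{n^j}\ge\Big(\frac j{64ed}\Big)^j\ge e^{-6d}.$$

For some choice, the traces with this property form a family $\mathcal B$ of size at least $e^{D-8d}$. Lemma 1 gives $\Lambda\ge(1-\eta)D-(8+\ln(1/\eta))d$. For large $C_1$, Lemma 2 applies with the constant $c$ of (6). Let $a^0$ be the set it provides.

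Give each non-dummy point of $V_i\setminus a^0$ mass $\mu\ln\ell_i/\Lambda$. The total is at most $K\mu\le1$. Put the remaining mass on $z$. By (6), each element of $V_i$ is good with probability at least $c\ell_i^{-\beta}$, where $\beta=(1+5\eta)I/\Lambda$.

We can therefore couple the good points so that they include $W\cap W'$. Here $W$ is as in Lemma 2, and $W'$ independently includes each element of $V_i$ with probability $\min\{1,\ell_i^{1-\eta-\beta}\}$. Given $W$, choose $b$ satisfying (5) if one exists. A member of $\mathbf F$ with trace $b$ has measure at least $(1-\eta)\mu$. Since $a^0$ has mass zero, all of its points are good whenever $b\subseteq W'$. Hence

$$q'\ge\tfrac34\min\{1,\ e^{(1-\eta)\Lambda-(1+5\eta)I}\},$$

and part 1 follows.

For part 2, put $c_1=ce^{-3}$ and take $C\ge4/c_1$. Then $d\ge C\ge2$. In a shattered set of $d$ points, give $d-1$ points mass $2\mu/(c_1(d-1))$ each, and give the last point the rest. This is possible for small $\nu_0$. By (6), each of the $d-1$ points is good with probability at least $c_1$. So with probability at least $c_1/2$, at least a fraction $c_1/2$ of them are good. These good points form a trace of measure at least $\mu$, and $q\ge c_1/3\ge1/C$. □

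**Proof of Theorem 2.** It suffices to prove (3) with a constant multiple of $\eta$ in place of $\eta$, for small $\eta$.

The upper bound for $m_{\mathbf F}$ follows from Theorem 1, since $1+T_P(\nu)\le2e^{D(\nu)}$.

For nets, take $\alpha'$ close to $1$ and put $\nu'=\nu(1-\alpha')/\alpha'$. A missed set with $P(A)>\nu$ has $d_{\nu'}(0,P(A))>\alpha'$. By Definition 2, $\nu'J(\alpha')=\nu(1-e^{-u})$, which is at least $(1-\eta)\nu$ for a suitable $\alpha'=\alpha'(\eta)$.

Let $n=\lceil d/\nu\rceil$ and $n'=\lceil d/\nu'\rceil$. A sparse trace on $n'$ positions lies inside a random set of $n$ positions with probability at least $(n/en')^d$. Therefore

$$D(\nu')\le D(\nu)+d\ln(en'/n)=D(\nu)+O_\eta(d).$$

Theorem 1, applied to $\alpha',\nu'$ with parameter $\min\{\eta,1-\alpha'\}$, gives the upper bound for nets.

For the lower bound on $m_{\mathbf F}$, let $y_*<\mu_*\le8$ be the minimizer from Lemma 4. Take $\theta=y_*/\mu_*$ and $\mu=\nu\mu_*/(1-2\eta)$. A set $A$ as in Lemma 3 has $P(A)>\nu\mu_*$, so

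$$d_\nu(\hat{\mathbf E}(A),P(A))\ge\frac{(1-\theta)P(A)}{\nu+(1+\theta)P(A)}>\alpha.$$

For nets, take $\theta=0$ and $\mu=\nu/(1-2\eta)$.

In both cases $I=\kappa m/(1-2\eta)$, which increases by at most $1$ when $m$ increases by $1$. By part 1 of Lemma 3, the failure probability exceeds $\delta$ for some $P$ whenever

$$1\le I\le\frac{(1-2\eta)D(\nu)-Cd+\ln(1/(4\delta))}{1+5\eta}.$$

If the right side is at least $2$, the largest such $m$ gives the lower bound in (3). Otherwise that lower bound is nonpositive after enlarging $C$.

Finally, fix $\eta$ and let $C$ be the constant of Lemma 3. If $d\ge2C$, part 2 gives $\kappa m^*\ge d/(2C)$ for $\delta<1/C$. If $d<2C$, then (3) gives $\kappa m^*\ge d$ for all sufficiently small $\delta$. Combining $\kappa m^*=\Omega(d)$ with (3) proves the last assertion. □

## 4 Some applications in learning and geometry

Let $\mathcal H$ be a class of at least three concepts, of VC dimension $d$. For a target $c\in\mathcal H$ and a sequence of $\lceil d/\epsilon\rceil$ points, count the labelings by $\mathcal H$ within Hamming distance $d$ of the labeling by $c$. Let $D_{\mathcal H}(\epsilon)$ be the logarithm of the largest such count.

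**Corollary 1** *Let $m^*$ be the least sample size from which on, for every distribution and every target in $\mathcal H$, all consistent hypotheses in $\mathcal H$ have error at most $\epsilon$ with probability at least $1-\delta$. For $\epsilon,\delta$ below an absolute constant,*

$$m^*=\Theta\Big(\frac{d+D_{\mathcal H}(\epsilon)+\ln(1/\delta)}\epsilon\Big).$$

*Also, (3) holds with $\kappa=\nu=\epsilon$ and $D_{\mathcal H}$ in place of $D$.*

Proof. For each target $c$, the error sets $\{c'\triangle c:c'\in\mathcal H\}$ have VC dimension $d$ and include a set other than $\emptyset$ and $S$. A hypothesis is consistent exactly when the sample misses its error set. Apply Theorem 2 and maximize over $c$. □

As a first example, fix $1\le k\le d$. Let $S$ consist of $d-k$ special points and a countably infinite set of ordinary points. Let $\mathbf F$ contain all sets with at most $k$ ordinary points. The largest number of sparse traces lies between $\binom nk$ and $2^d(en/k)^k$. Hence $D(\nu)=k\ln(1/\nu)+O(d)$, and

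$$m_{\mathbf F}=\Theta\Big(\frac{d+k\ln(1/\nu)+\ln(1/\delta)}{\alpha^2\nu}\Big).$$

All these classes have VC dimension $d$ and infinite star number, so no bound in those two parameters can distinguish them. For $k=1$, the ratio of (2) to the true sample size is unbounded.

As a second example, take the halfspaces of $\mathbb R^k$ with rational coefficients, for fixed $k\ge2$. They have $O_k(n^{\lfloor k/2\rfloor})$ sparse traces on $n$ points [4]. On the moment curve, every subset of size $\lfloor k/2\rfloor$ is a trace. Thus $D(\nu)=\lfloor k/2\rfloor\ln(1/\nu)+O_k(1)$. For fixed $\delta\le1/4$ and $\nu\to0$,

$$m_{\mathbf F}\sim\frac{\lfloor k/2\rfloor\ln(1/\nu)}{\nu J(\alpha)},\qquad m^{\rm net}_{\mathbf F}\sim\frac{\lfloor k/2\rfloor\ln(1/\nu)}\nu.$$

## 5 Conclusion

For a class of sets, the VC dimension and one count of sparse traces determine the distribution independent sample size for relative uniform convergence, random nets and consistent learning.

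The results have three limitations. Theorem 1 requires finite pseudo dimension, so the covering number bound in (1) remains useful when that dimension is very large or infinite. The lower bound concerns classes of sets and their worst distributions, and a particular real-valued class or distribution may need fewer points. Finally, the constant $C(\eta)$ given by the proofs is large.

## 6 Appendix

### 6.1 The exponent for a single set

Put $H(y,\mu)=\mu h(y/\mu)=\sup_v\{\mu(1-e^{-v})-vy\}$.

**Lemma 4**

1. *$J(\alpha)$ is the minimum of $H(y,\mu)$ subject to $d_1(y,\mu)\ge\alpha$. It is attained at a point with $y_*<\mu_*$.*
2. *$3\alpha^2\le J(\alpha)\le4\alpha^2/(1-\alpha)$. If $\alpha\le1/2$, then $J(\alpha)\le4\alpha^2$ and $\mu_*\le8$.*
3. *For every set $A$ and $\sigma>0$, $\Pr(d_\sigma(\hat{\mathbf E}(A),P(A))>\alpha)\le2e^{-m\sigma J(\alpha)}$.*

Proof. For $y<\mu$, the inequality $\ln(\mu/y)\ge2(\mu-y)/(\mu+y)$ gives

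$$H(y,\mu)\le\frac{(\mu-y)^2}{\mu+y}\le H(\mu,y).\tag{7}$$

So we may restrict to $y<\mu$. With $b=(1-\alpha)/(1+\alpha)$, the constraint becomes $b\mu-y\ge\alpha/(1+\alpha)$. Taking $v=u$ gives $H(y,\mu)\ge u(b\mu-y)\ge J(\alpha)$. Equality holds when $y=e^{-u}\mu$ and the constraint is tight, which is possible because $e^{-u}<b$.

The standard inequality $h(\theta)\ge3(\theta-1)^2/(2\theta+4)$ gives, under the constraint,

$$H(y,\mu)\ge\frac{3\alpha^2(1+y+\mu)^2}{4(y+\mu)}\ge3\alpha^2.$$

For $\alpha\le1/2$, apply (7) at $(\frac12-\alpha,\frac12+\alpha)$ to get $J\le4\alpha^2$. Since $1-y_*/\mu_*\ge\alpha$, we also have $J\ge\mu_*\alpha^2/2$, so $\mu_*\le8$. For $\alpha>1/2$, the point $(0,\alpha/(1-\alpha))$ gives the upper bound.

Part 3 follows from the homogeneity of $H$ and the Chernoff bound $\Pr(mH(\hat{\mathbf E}(A),P(A))\ge z)\le2e^{-z}$. □

**Lemma 5** *If $X$ is Poisson with mean $\lambda$, $0\le\theta\le1$ and $\eta>0$, then*

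$$\Pr(X\le\theta\lambda)\ge\tfrac1{10}e^{-2/\eta}e^{-(1+\eta)\lambda h(\theta)}.$$

Proof. The case $\theta\lambda=0$ is immediate. Otherwise let $X'$ be Poisson with mean $\theta\lambda$. A Poisson variable is at most its mean with probability at least $1/e$ [19]. By Chebyshev's inequality, $X'$ therefore lies in $[\theta\lambda-2\sqrt{\theta\lambda},\theta\lambda]$ with probability at least $1/e-1/4>1/10$. For integers $k\ge0$ in this interval,

$$\ln\frac{\Pr(X=k)}{\Pr(X'=k)}=-\lambda h(\theta)-(\theta\lambda-k)\ln\frac1\theta\ge-\lambda h(\theta)-2\sqrt{2\lambda h(\theta)}.$$

Here we used $2h(\theta)-\theta\ln^2\theta\ge0$, which holds because this function vanishes at $1$ and has derivative $-\ln^2\theta$. Finally, $2\sqrt{2\lambda h}\le\eta\lambda h+2/\eta$. □

### 6.2 Counting and packing small sets

For a class of sets $\mathcal A$, let $G_{\mathcal A}(k)$ be the expected number of its traces on $k$ independent points. Let $q_j(\mathcal A)$ be the probability that $j$ independent points lie in a common member. Put $\mathcal A_s=\{A\in\mathcal A:P(A)\le s\}$.

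**Lemma 6** *If all members of $\mathcal A$ have measure at most $s\le1$, the expected number of traces of size $j$ on $n\ge j$ independent points is at least $\binom njq_j(\mathcal A)(1-s)^{n-j}$.*

Proof. Fix $j$ positions. If their points lie in a common member, choose the first such member in an enumeration of $\mathcal A$. The other points all avoid it with probability at least $(1-s)^{n-j}$, and then the chosen positions form a trace. Sum over the choices of positions. □

**Lemma 7** *Let $\mathcal A$ have VC dimension at most $d$, and let $0<\nu\le s\le1$. Let $Z$ be one plus the expected number of its traces of size at most $d$ on $n=\lceil d/\nu\rceil$ independent points. Then, for all $k\ge0$,*

$$G_{\mathcal A_s}(k)\le Ze^{5ds/\nu}(1+ks/d)^d.$$

Proof. Pajor's lemma [17] says that a family of subsets of a finite set shatters at least as many sets as it has members. A shattered set has size at most $d$ and lies in some member. Since $\binom kj\le(ek/n)^j\binom nj$, we obtain

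$$G_{\mathcal A_s}(k)\le\sum_{j\le d}\binom kjq_j(\mathcal A_s)\le e^d(1+k/n)^d\sum_{j\le d}\binom njq_j(\mathcal A_s).$$

If $s\le1/2$, Lemma 6 bounds the last sum by $Ze^{2sn}$. If $s>1/2$, that sum is at most $2^n\le Ze^{2sn}$. Now use $d/s\le n\le2d/\nu$. □

In the next two lemmas, $\mathcal A$ has VC dimension at most $d$, its members have measure at most $s\le1$, and for some $Y\ge1$,

$$G_{\mathcal A}(k)\le Y(1+ks/d)^d\quad\text{for all }k\ge0.\tag{8}$$

The first is the packing argument of [10], as used in [16].

**Lemma 8** *For $0<r\le1$ there is a subfamily of at most $2Y(5/r)^d$ sets such that every $A\in\mathcal A$ has $P(A\triangle B)\le rs$ for some $B$ in the subfamily.*

Proof. We use the following result of [10]. If a random binary vector is supported on a family of VC dimension at most $d$, then the expected conditional variances of its coordinates, each given all the others, sum to at most $d$.

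Take $N$ sets at pairwise distance greater than $rs$. Choose $A$ uniformly among them, and draw $k=\lceil4d/(rs)\rceil$ points. By symmetry, the expected conditional variance of the last coordinate of the trace of $A$ is at most $d/k$.

Suppose $w$ of the $N$ sets agree with $A$ on the first $k-1$ points. Then this variance, averaged over the last point, is at least $(rs/2)(1-1/w)$. Since $\mathbf E(1/w)\le G_{\mathcal A}(k-1)/N$, it follows that

$$N\le2G_{\mathcal A}(k-1)\le2Y(5/r)^d.$$

A maximal separated family is the required subfamily. □

### 6.3 Proof of the main theorem

We first treat sets whose measures have a common upper bound.

**Lemma 9** *For every $0<\gamma<1$ there is $0<r<\gamma$ with the following property. Assume (8), let $0<\alpha<1$, and put $x=\alpha^2sm$. If $\ln Y\le x/\gamma$ and $d\le rx$, then for $\sigma>4\gamma s$,*

$$\Pr\big(\exists A\in\mathcal A:d_\sigma(\hat{\mathbf E}(A),P(A))>\alpha\big)\le4Y(5/r)^de^{-m(\sigma-4\gamma s)J(\alpha)}+e^{-x/\gamma}.$$

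Proof. Throughout, $r$ is sufficiently small in terms of $\gamma$ alone. Note that $x\ge1$. Put $r_j=2^{-j}r$, and let $L$ be the least $j\ge0$ with $r_j\le\alpha\sqrt r$. Then $r_L\ge\alpha r/2$, and $\alpha\le\sqrt{r_j}$ for $j<L$.

Let $N_j$ be the subfamily from Lemma 8 for $r_j$, and choose $\pi_jA\in N_j$ within distance $r_js$ of $A$. Write $\Delta(A)=\hat{\mathbf E}(A)-P(A)$. We claim that, except with probability $e^{-x/\gamma}$,

$$|\Delta(A)-\Delta(\pi_0A)|\le\gamma\alpha s\quad\text{for all }A\in\mathcal A.\tag{9}$$

For $j<L$ there are at most $|N_j||N_{j+1}|\le r_j^{-3x/\gamma}$ pairs $(\pi_jA,\pi_{j+1}A)$. The sets in each pair differ on measure at most $2r_js$. Put $z_j=4(x/\gamma)\ln(1/r_j)$. By Bernstein's inequality, a given pair satisfies

$$|\Delta(\pi_{j+1}A)-\Delta(\pi_jA)|\le2\sqrt{\frac{r_jsz_j}m}+\frac{2z_j}m\le\frac{12\alpha s}\gamma\sqrt{r_j}\ln\frac1{r_j},$$

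except with probability $2e^{-z_j}$. These deviations sum over $j$ to at most $\gamma\alpha s/2$. The total failure probability is at most $2\sum_jr_j^{x/\gamma}\le\frac12e^{-x/\gamma}$.

It remains to control $\mathcal R=\{A\triangle\pi_LA:A\in\mathcal A\}$. Its members have measure at most $\rho=\alpha s\sqrt r\le\gamma\alpha s/4$. Put $v=\lceil\gamma\alpha sm/4\rceil\le m$ and $k=\lceil m/\sqrt r\rceil$. By Lemma 6, the probability that some member of $\mathcal R$ contains $v$ sample points is at most

$$\binom mvq_v(\mathcal R)\le\frac{\binom mv}{\binom{v+k}v}(1-\rho)^{-k}G_{\mathcal R}(v+k)\le r^{v/2}e^{4\alpha sm}|N_L|\,Y\Big(1+\frac{3sm}{d\sqrt r}\Big)^d.$$

The last factor increases with $d$, and $d\le rx$. Since $\alpha sm=x/\alpha$, the logarithm of this bound is at most

$$-\frac{\gamma x}{8\alpha}\ln\frac1r+\frac{4x}\alpha+\ln2+\frac{2x}\gamma+rx\ln\frac{40}{\alpha^3r^{5/2}}\ \le\ \frac x\alpha\Big(6+\frac2\gamma-\frac\gamma8\ln\frac1r\Big).$$

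For small $r$, the probability is thus at most $\frac12e^{-x/\gamma}$. Outside this event,

$$|\Delta(A)-\Delta(\pi_LA)|\le(v-1)/m+\rho\le\gamma\alpha s/2.$$

This proves (9).

By Lemma 4, except with probability $2|N_0|e^{-m(\sigma-4\gamma s)J(\alpha)}$, every $B\in N_0$ satisfies

$$|\Delta(B)|\le\alpha\big(\sigma-4\gamma s+\hat{\mathbf E}(B)+P(B)\big).$$

For $B=\pi_0A$, inequality (9) and $r<\gamma$ give $\hat{\mathbf E}(B)+P(B)\le\hat{\mathbf E}(A)+P(A)+3\gamma s$. A second use of (9) yields $|\Delta(A)|\le\alpha(\sigma+\hat{\mathbf E}(A)+P(A))$. □

**Proof of Theorem 1.** Rescale so that $M=1$. It suffices to prove the bound with $1-2\eta$ in the exponent, for $\eta<1/2$. Put

$$Z=1+T_P(\nu),\qquad x_0=\alpha^2\nu m,\qquad I=J(\alpha)\nu m\le4x_0/\eta.$$

Let $K=100/\eta$ and $\gamma=\eta/(4K)$, and take $r$ from Lemma 9. We may assume $C^dZ\le e^I$, since otherwise the asserted bound exceeds $1$. For sufficiently large $C$, this assumption implies

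$$\ln Z\le4x_0/\eta,\qquad d\le x_0\min\{r,10^{-3}\},\qquad x_0\ge2/\eta.\tag{10}$$

We first pass from functions to sets. Attach an independent uniform threshold to each sample point, and let $\mathcal A$ consist of the sets $A_f=\{(x,t):t<f(x)\}$. We continue to write $P$ for the product measure. Then $\mathcal A$ has VC dimension $d$, we have $P(A_f)=\mathbf E(f)$, and $Z$ is the quantity in Lemma 7.

Given the sample points, $m\hat{\mathbf E}(A_f)$ is a sum of independent Bernoulli variables with mean $m\hat{\mathbf E}(f)$. Such a sum has a median within $1$ of its mean [11]. The condition $d_\nu(y,\mu)>\alpha$ is equivalent to

$$(1-\alpha)y-(1+\alpha)\mu>\alpha\nu\quad\text{or}\quad(1-\alpha)\mu-(1+\alpha)y>\alpha\nu.$$

Suppose one of these holds with $y=\hat{\mathbf E}(f)$ and $\mu=\mathbf E(f)$ for some $f$, and take the first such $f$. With conditional probability at least $1/2$, the same inequality holds for $y=\hat{\mathbf E}(A_f)$ with right side $\alpha\nu-2/m$. By (10), this is at least $\alpha(1-\eta)\nu$. Therefore

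$$p(\alpha,\nu,m)\le2\Pr\big(\exists A\in\mathcal A:d_{(1-\eta)\nu}(\hat{\mathbf E}(A),P(A))>\alpha\big).\tag{11}$$

Consider first the sets of measure at most $s=\min\{1,K\nu\}$. By Lemma 7 and (10), Lemma 9 applies with $Y=Ze^{5Kd}$ and $\sigma=(1-\eta)\nu$. Since $4\gamma s\le\eta\nu$, their contribution to the probability in (11) is at most

$$4Ze^{5Kd}(5/r)^de^{-(1-2\eta)I}+e^{-I}.\tag{12}$$

Next, for each $i\ge1$ with $t=2^{i-1}K\nu<1$, consider the sets with $t<P(A)\le s=\min\{1,2t\}$. For such a set, the event in (11) implies $d_t(\hat{\mathbf E}(A),P(A))>\alpha/2$. Put $x_i=\alpha^2tm=2^{i-1}Kx_0$. Lemma 7 gives (8) with $Y=Ze^{10dt/\nu}$, and (10) gives

$$\ln Y\le x_i/25+x_i/100=x_i/20.$$

Apply Lemma 9 with accuracy $\alpha/2$ and $\sigma=t$. Its parameter $x$ is at least $x_i/4\ge x_0$, so its hypotheses hold. Since $4\gamma s\le t/3$ and $J(\alpha/2)\ge3\alpha^2/4$, these sets contribute at most

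$$4(5/r)^de^{x_i/20-x_i/2}+e^{-x_i/(4\gamma)}\le5(5/r)^de^{-x_i/4}\le5(5/r)^de^{-iI}.$$

As $I\ge1$, the sum over $i$ is at most $10(5/r)^de^{-I}$. Adding this to (12) and using (11) gives $p(\alpha,\nu,m)\le C^dZe^{-(1-2\eta)I}$ for sufficiently large $C=C(\eta)$. □
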